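# The Error Tolerance of an LQP Method with a Deflected Search Direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bnouhachem, Ou-yassine, Noor and Lakhnati increased the guaranteed progress of a logarithmic-quadratic proximal (LQP) method by combining each search direction with the previous one. We study how far convergence extends to inexact values of the mapping, for strongly monotone Lipschitz complementarity problems, with a constant proximal step and no over-relaxation. Without the combination, all errors that tend to zero are tolerated. With it, small errors with fast enough geometric decay are tolerated, but on an explicit planar problem even random errors with slow geometric decay prevent convergence almost surely. For smooth problems in dimension $n\ge2$ whose Jacobian is the identity at a positive solution, we find the exact tolerance for bounded random errors of slowly decreasing size. The critical size is $\exp(-a\ln^2k)$, with an explicit constant $a$. In particular, random errors of size $k^{-p}$ destroy convergence for every $p>0$, even when $F(x)=x-x^*$.

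**Keywords:** Nonlinear complementarity problems, LQP method, deflected direction, inexact evaluation, lower bounds.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$
Here $F$ is $L$-Lipschitz and strongly monotone with modulus $m>0$, so (1) has exactly one solution $x^*$.

Error tolerance has belonged to the theory of proximal methods since Rockafellar [14] allowed summable errors. The LQP method of Auslender et al. [1] also converges under summability conditions on the residuals of its subproblems. Such a residual amounts to adding a constant vector to $F$ for one iteration. Burachik and Svaiter [5] gave a relative error criterion. He et al. [11] and Bnouhachem et al. [2] replaced the subproblem by prediction and correction steps. Contraction methods of this kind normally survive summable perturbations [7, 9].

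Bnouhachem, Ou-yassine, Noor and Lakhnati [3] changed the last correction step of [2]. When the new direction makes an obtuse angle with the previous one, they remove its component along the previous one and lengthen the step. This deflection goes back to Camerini et al. [6] for subgradient methods, see also [4], and Han [10] used it for variational inequalities. With exact data it can only improve the lower bound on the progress of an iteration.

We ask how accurately $F$ must be known for the convergence theorem of [3] to remain true. Suppose that iteration $k$ uses $F+e^k$ in place of $F$. For a constant proximal step and no over-relaxation, we prove the following. Random errors are specified in Definition 1.

- The undeflected method converges whenever $e^k\to0$. The deflected method converges if $\|e^k\|\le\sigma q_0^k$, where $q_0$ is below its averaging parameter and $\sigma$ is small (Theorem 1). Summability is insufficient on every problem with $n\ge2$ and $x^*>0$ (Theorem 2).
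- On an explicit planar problem, random errors of size $\sigma r^k$ prevent convergence to $x^*$ almost surely, for every $\sigma>0$ and every $r<1$ close enough to $1$. Four arbitrarily small errors can send the iterates to infinity (Theorem 3).
- Let $n\ge2$, $x^*>0$, and let $F$ be $C^2$ near $x^*$ with $F'(x^*)=I$. For random errors of size $\varepsilon_k$ with $\varepsilon_{k+1}/\varepsilon_k\to1$, convergence to $x^*$ has positive probability **if and only if**
$$\sum_k\sqrt{\ln(1/\varepsilon_k)}\,\exp\Big(-(n-1)\sqrt{2\kappa\ln(1/\varepsilon_k)}\Big)<\infty,$$
where $\kappa$ is an explicit function of the parameters (Theorem 4).

The idea behind the last result is as follows. A direction within an angle $\psi$ of reversing the previous one lengthens the step by about $1/\psi$. This alone would produce a jump of fixed size with probability about $\varepsilon_k^{n-1}$, which is summable when $\varepsilon_k$ is. However, the long step creates another near reversal, and the process repeats. The logarithm of the total amplification is asymptotic to $\ln^2(1/\psi)/(2\kappa)$.

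The closest work on errors is that of d'Antonio and Frangioni [8], who prove convergence results for deflected approximate subgradient methods under rules that tie the step size to the deflection. Orabona and D'Orazio [12] show that Polyak-type steps can be unstable when their target value is not attained. We know of no earlier necessary condition on the decay of the errors for the methods of [3, 10].

## 2 Preliminaries

Fix $\mu,\rho,\eta\in(0,1)$ and $\beta>0$ with $\beta L\le\eta$. Put $b=\beta/(1+\mu)$ and $\theta=1-\rho$, and let $P$ be the projection on $\mathbb R^n_+$. Start from $x^1>0$, $x^1\ne x^*$, and $D_0=0$. Write $F_k=F+e^k$.

**First step:** Put $w^k=F_k(x^k)$ and $s=(1-\mu)x^k-\beta w^k$, and compute
$$\tilde x^k_i=\tfrac12\Big(s_i+\sqrt{s_i^2+4\mu(x_i^k)^2}\Big),\qquad h^k=x^k-\tilde x^k,\qquad v^k=F_k(\tilde x^k).$$

**Second step:** With $\xi^k=\beta(v^k-w^k)$ and $d^k=h^k+\xi^k/(1+\mu)$, compute
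$$\alpha_k=\frac{\|h^k\|^2+(h^k)^T\xi^k}{(1+\mu)\|d^k\|^2},\qquad g_k=x^k-P[x^k-\alpha_kbv^k],\qquad \phi_k=\frac{\|g_k\|^2+\alpha_k^2\|d^k\|^2}{2}.$$

**Third step:** Compute
$$\lambda_k=\max\Big(0,-\frac{g_k^TD_{k-1}}{\|D_{k-1}\|^2}\Big),\qquad D_k=g_k+\lambda_kD_{k-1},$$
$$u_k=\frac{D_k}{\|D_k\|},\qquad \ell_k=\frac{\phi_k}{\|D_k\|},\qquad x^{k+1}=\rho x^k+\theta P[x^k-\ell_ku_k].$$

A quotient with zero denominator is read as zero. For $e^k=0$ this is the method (25)–(29) of [3] with $\beta_k=\beta$. Its test $\|\xi^k\|\le\eta\|h^k\|$ always holds. Replacing $\lambda_k$ by $0$ gives the method of [2].

Step $k$ is *deflected* if $\lambda_k>0$. In that case $u_k\perp u_{k-1}$ and $\|D_k\|=\|g_k\|\sin\psi_k$, where $\psi_k$ is the angle between $g_k$ and $-u_{k-1}$. For other steps put $\psi_k=\pi/2$. We write
$$y^k=x^k-x^*,\qquad N_k=\|y^k\|.$$
The letters $c,C$ denote positive constants independent of $k$, and $\asymp$ means equality up to such constants.

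**Lemma 1.** *Let $x_k^*$ solve the NCP for $F_k$. Then $\|x_k^*-x^*\|\le\|e^k\|/m$ and $|h_i^k|\le\beta|w_i^k|$. If $x^k\neq x_k^*$, or equivalently $w^k\ne0$, then $g_k\ne0$ and*
$$\frac{1-\eta}8\le\alpha_k\le\frac1{1-\eta},\qquad \alpha_k\|d^k\|\le\|h^k\|,\tag{2}$$
$$(x^k-x_k^*)^Tg_k\ge\phi_k,\qquad \|x^k-x_k^*\|\asymp\|h^k\|\asymp\phi_k/\|g_k\|.\tag{3}$$

**Proof:** The first bound follows from strong monotonicity. Omitting $k$, the first step is equivalent to
$$\beta w_i=h_i(1+\mu x_i/\tilde x_i),\tag{4}$$
which gives the second. For (2), use
$$\tfrac12(1-\eta)\|h\|^2\le\alpha\|d\|^2\le h^Td,\qquad (1-\eta)\|h\|\le\|d\|\le2\|h\|.$$
The inequality in (3) is [3, Lemma 3], applied to the monotone mapping $F_k$. It yields
$$\|x-x_k^*\|\ge\phi/\|g\|\ge\alpha\|d\|\ge\tfrac14(1-\eta)\|h\|.$$
Finally, $|\min(x_i,\beta w_i)|\le3|h_i|$. This follows from (4) if $\tilde x_i\ge x_i/2$, and from $w_i>0$, $x_i<2h_i$ otherwise. The error bound $\|x-x_k^*\|\le\frac{1+\beta L}{\beta m}\|\min(x,\beta w)\|$ of Pang [13] completes (3). □

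**Lemma 2.** *Let $x^*>0$.*

*(a) For fixed $x^k$, the map $e^k\mapsto v^k$ is a bijection of $\mathbb R^n$ that changes distances by factors between $1-\eta$ and $1+\eta$. Its value at $0$ has norm at most $2LN_k$.*

*(b) There is $\delta_0>0$ such that $N_k,\|e^k\|\le\delta_0$ implies $g_k=\alpha_kbv^k$. If also $\ell_k\le\delta_0$ or $N_{k+1}\le\delta_0$, then $y^{k+1}=y^k-\theta\ell_ku_k$.*

**Proof:** The predictor is $\beta$-Lipschitz in $e^k$, so the map in (a) is the identity plus an $\eta$-Lipschitz map. Also $F(x^*)=0$ and $\|v^k\|\le(1+\eta)\|w^k\|$.

For (b), short steps near $x^*$ stay in the orthant. If the last projection cuts component $i$ to zero, then $x_i^{k+1}=\rho x_i^k$, which is not close to $x_i^*$. □

**Definition 1.** The errors are *random of size $\varepsilon_k$* if $e^k=\varepsilon_k\zeta_k$, where $\varepsilon_k>0$ is nonincreasing and tends to zero, and the $\zeta_k$ are independent with a common density. This density vanishes outside the unit ball and lies between two positive constants inside it.

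The uniform distribution is an example. Let $\mathcal F_k$ be generated by $\zeta_1,\dots,\zeta_k$. Then $x^k$ and $u_{k-1}$ are $\mathcal F_{k-1}$-measurable. The next lemma is Lévy's extension of the Borel–Cantelli lemma [15, §12.15], applied to each residue class modulo $J+1$.

**Lemma 3.** *Let $J$ be fixed and $G_k\in\mathcal F_{k+J}$. Almost surely, if $\sum_k\Pr(G_k\mid\mathcal F_{k-1})=\infty$, then infinitely many $G_k$ occur.*

## 3 Convergence results for the inexact method

Call step $k$ *safe* if $\lambda_kD_{k-1}^Ty^k\ge0$. With exact data every step is safe [3, Lemma 5]. The following is a perturbed form of that argument.

**Lemma 4.** *For each $q_0\in(0,\rho)$ there are $K\ge1$ and $q\in(0,1)$ with the following property. If step $k$ is safe, $N_k>0$ and $K\|e^k\|\le N_k$, then*
$$q_0N_k\le N_{k+1}\le qN_k,\qquad u_k^Ty^{k+1}\ge0.$$
*In particular, step $k+1$ is safe. This remains true if some $\lambda_j$ are replaced by zero.*

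**Proof:** Choose $\omega\in(1/2,1)$ with $1-\theta/\omega\ge q_0$. For large $K$, Lemma 1 gives $\phi_k/\|g_k\|\ge cN_k$ and
$$D_k^Ty^k\ge g_k^Ty^k\ge\phi_k-\|g_k\|\|e^k\|/m\ge\omega\phi_k.$$
Thus $u_k^Ty^k\ge\omega\ell_k$ and $cN_k\le\ell_k\le N_k/\omega$. Since $\|x^{k+1}-x^k\|\le\theta\ell_k$, we get $u_k^Ty^{k+1}\ge0$ and $N_{k+1}\ge q_0N_k$. Lastly,
$$N_{k+1}^2\le\rho N_k^2+\theta\|y^k-\ell_ku_k\|^2\le N_k^2-\theta(2\omega-1)\ell_k^2.\qquad\square$$

We fix such $q_0,q,K$. Later we increase $K$ when needed.

**Theorem 1.** *(a) If $\|e^k\|\le q_0^{k-1}N_1/K$ for all $k$, then every step is safe and $N_k\le q^{k-1}N_1$.*

*(b) Let $\|e^k\|\le\varepsilon_k$, where $0<\varepsilon_k\to0$. Replace $\lambda_k$ by zero at infinitely many indices, and also whenever $\|h^j\|<\sqrt{\varepsilon_j}$ for $j=k-1$ or $j=k$. Then $x^k\to x^*$. In particular, the undeflected method converges whenever $e^k\to0$.*

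**Proof:** Part (a) follows from Lemma 4 by induction.

For (b), Lemma 1 gives $\|h^j\|\le C(N_j+\varepsilon_j)$. Hence, for large $j$, the inequality $\|h^j\|\ge\sqrt{\varepsilon_j}$ implies $N_j\ge K\varepsilon_j$. By Lemma 4, all steps from a sufficiently late undeflected step onward are safe. If $N_k\ge K\varepsilon_k$, then $N_{k+1}\le qN_k$. Otherwise the step is undeflected, and (3) gives $N_{k+1}\le C\varepsilon_k$. Therefore $N_k\to0$. □

From now on the method is used without this safeguard.

**Theorem 2.** *Let $n\ge2$ and $x^*>0$. For every $\sigma>0$ there are errors with $\sum\|e^k\|\le\sigma$ for which $x^k\not\to x^*$.*

**Proof:** Having chosen finitely many errors, continue with zero errors. If the iterates do not tend to $x^*$, we are done. Otherwise wait until $N_k$ is as small as we wish. We may assume $D_{k-1}\ne0$, since otherwise one short undeflected step, with an arbitrarily small error, produces a nonzero direction.

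By Lemma 2, a small error makes $v^k$ any prescribed short vector. Fix its length, and let its angle $\psi_k$ with $-u_{k-1}$ be positive and tiny. Then $\ell_k\ge\|g_k\|/(2\sin\psi_k)$ is as large as we wish, so $N_{k+1}>\delta_0$. Repeat, spending at most $2^{-i}\sigma$ in round $i$. □

## 4 Lower bounds for random errors

The errors in Theorem 2 are aimed very precisely. In this section we show that random errors also destroy convergence. Call an index $k$ *low* if $N_k<K\varepsilon_k$, and *quiet* if $N_k\le\varepsilon_k/100$. A *pause* of length $J$ at $k$ is the event
$$\|\zeta_j\|\le1/(100K)\qquad(k\le j\le k+J).$$
It is independent of $\mathcal F_{k-1}$, and its probability is positive and does not depend on $k$.

### 4.1 Example I: slow geometric decay is not enough

Let $n=2$, $x^*=(1,1)$, $f(y)=\frac12\sqrt{y_1^4+y_2^4}$ and
$$F(x^*+y)=\nabla f(y)+\chi\,(2y_1-y_2,\;2y_2-y_1),\qquad 0<\chi\le\tfrac13.\tag{5}$$
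The function $f$ is convex, with Hessian at most $3I$ away from $0$. So $F$ is the gradient of a strongly convex function, with $m=\chi$ and $L=4$.

**Theorem 3.** *Fix $\mu,\rho$. Take $\beta$ small enough, and then $\chi$ small enough. There is $q_*<1$ such that the following holds for (5) and every starting point.*

*(a) Let the errors be random of size $\varepsilon_k$, with $\varepsilon_{k+1}\ge q_*\varepsilon_k$ for large $k$. Almost surely $N_k>\delta_0$ infinitely often, and with positive probability $\|x^k\|\to\infty$.*

*(b) There are error sequences with at most four nonzero terms, all arbitrarily small, for which $\|x^k\|\to\infty$.*

The method depends on $\beta$ and $F_k$ only through $\beta F_k$. Rescaling (5) therefore gives an example for any prescribed $\beta$.

**Proof:** In this proof $c,C$ and the implied constants do not depend on $\beta$ or $\chi$. Let $\beta\le1/8$, so that the lemmas apply with $\eta=1/2$. Take $K\ge1/\beta$ and $q_*\in(q,1)$ with $q_*^3\ge0.9$.

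We have $\|v^k-w^k\|\le4\beta\|w^k\|$. When $g_k=\alpha_kbv^k$ and $D_k\ne0$, it follows from (2) that
$$\ell_k\asymp\beta\|v^k\|/\sin\psi_k.\tag{6}$$

*A trap.* Call $k$ *trapped* if $\varepsilon_k\le\chi^2N_k$ and one of the positive coordinate half-axes is within angle $\sqrt\chi$ of $y^k$ and within angle $\chi/2$ of $-u_{k-1}$. We show that then $k+1$ is trapped and $N_{k+1}\ge2N_k$.

By symmetry take the first half-axis. On a cone $|y_2|\le C\sqrt\chi\,y_1$,
$$F(x^*+y)=y_1\big(1+O(\chi),\,-\chi+O(\chi^{3/2})\big).$$
Since $|h_i^k|\le\beta|w_i^k|$, the vector $\tilde x^k-x^*$ lies in such a cone and has norm comparable to $N_k$. Thus $\|v^k\|\asymp N_k$, and $v^k$ has polar angle $-\chi+O(\chi^{3/2})$. The projection in the second step is inactive, because $\alpha_kbv_1^k\le C\beta N_k<x_1^k$ and $v_2^k<0$.

Consequently the step is deflected, $\chi/3\le\psi_k\le2\chi$, and $-u_k$ is within $\chi/2$ of the second half-axis. By (6), $\ell_k\asymp\beta N_k/\chi$. The first component of $\ell_ku_k$ is at most $C\beta N_k$ and the second is negative, so the last projection is inactive too. Hence $N_{k+1}\ge2N_k$, and the angle between $y^{k+1}$ and the second half-axis is at most $\chi/2+C\chi/\beta\le\sqrt\chi$.

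*Entering the trap.* If $k$ is large and quiet, we claim that $k+4$ is trapped with conditional probability bounded away from zero.

Suppose $k\le j\le k+3$ and $N_j\le\varepsilon_k/50$. By Lemma 2(a), any value of $v^j$ of norm $\varepsilon_k/4$ comes from an error of norm at most $0.82\varepsilon_k$, while $\varepsilon_j\ge0.9\varepsilon_k$. So this value is attained to any fixed relative accuracy with probability bounded below.

Use three undeflected steps, each turning the direction by less than $70^\circ$, to bring $-u_{k+2}$ within $\chi/2$ of the first half-axis. Each moves the iterate by at most $C\beta\varepsilon_k$, so $N_j\le\varepsilon_k/50$ persists. In the fourth step, let $v^{k+3}$ lie clockwise from $-u_{k+2}$ at an angle in $[\omega,2\omega]$. The iterate then moves a distance comparable to $\beta\varepsilon_k/\omega$, in a direction within $\chi/2$ of the second half-axis. For a small fixed $\omega$, the index $k+4$ is trapped. All projections here are inactive once $\varepsilon_k$ is small.

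With exact data $N_k\to0$, so the same construction proves (b). With positive probability the errors before a given large index $k$ obey the bound in Theorem 1(a). That index is then quiet, since $q<q_*$. This proves the second assertion of (a).

*Consecutive deflections.* From $y^T\nabla f(y)=\|y\|_4^2$ and $\|\nabla f(y)\|\le\|y\|_4$, the angle between $y$ and $\nabla f(y)$ is at most $\arccos2^{-1/4}<33^\circ$. Let step $j$ be deflected, with
$$N_j,N_{j+1}\le\delta_0,\qquad\|e^j\|,\|e^{j+1}\|\le\beta N_j.\tag{7}$$
Then $\|v^j\|\asymp N_j$, and $v^j$ is within $35^\circ$ of $y^j$.

If $\psi_j>5^\circ$, then (6) shows that $y^{j+1}-y^j$ and $v^{j+1}-v^j$ are $O(\beta N_j)$. As $u_j^Tv^j=\|v^j\|\sin\psi_j$, step $j+1$ is undeflected. If $\psi_j\le5^\circ$, then $y^j$ is within $40^\circ$ of $-u_{j-1}$, and
$$|u_{j-1}^Ty^{j+1}|=|u_{j-1}^Ty^j|\ge N_j\cos40^\circ.$$
In both cases $N_{j+1}\ge N_j/2$.

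Suppose that steps $j,j+1,j+2$ are deflected and that (7) holds at $j$ and $j+1$. Then $\psi_j,\psi_{j+1}\le5^\circ$, so $y^{j+1}$ is within $40^\circ$ of $-u_j\perp u_{j-1}$. Therefore
$$N_{j+1}\ge N_j\cot40^\circ\ge1.1N_j.\tag{8}$$

*Conclusion.* We argue almost surely on the event that $N_k\le\delta_0$ for all large $k$. No late index is trapped, so by Lemma 3 only finitely many indices are quiet.

If $k$ is large and low and $u_{k-1}^Ty^k\ge0$, a pause of a suitable fixed length produces a quiet index, by Lemma 4 and $q<q_*$. By Lemma 3 there are only finitely many such $k$. A late undeflected step $j$ with $K\|e^j\|\le N_j$ would be followed by such a $k$, again by Lemma 4. Hence every late step with $K\|e^j\|\le N_j$ is deflected.

Arbitrarily late pauses of every length occur. During one of them all steps are deflected, so (8) eventually gives $N_j\ge4K\varepsilon_j$. Whatever the later errors, we then have $N_{j+1}\ge2K\varepsilon_j$ and $N_{j+2}\ge K\varepsilon_j$. So steps $j,j+1,j+2$ are deflected and (8) holds again. By induction $N_j\to\infty$, a contradiction. □

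### 4.2 Example II: the exact tolerance for an identity Jacobian

Put
$$t=\frac{(1-\rho)\beta(1-\beta)}{(1+\mu)(1+\mu-\beta)},\qquad\kappa=\ln\frac1t,$$
$$S_k=\sqrt{2\kappa\ln(1/\varepsilon_k)},\qquad\pi_k=S_k\exp\big(-(n-1)S_k\big).$$
Under the assumptions below, $\beta\le\beta L<1$ and so $0<t<1$.

**Theorem 4.** *Let $n\ge2$ and $x^*>0$, and let $F$ be $C^2$ near $x^*$ with $F'(x^*)=I$. Let the errors be random of size $\varepsilon_k<1$, with $\varepsilon_{k+1}/\varepsilon_k\to1$.*

*(a) If $\sum\pi_k=\infty$, then almost surely $N_k>\delta$ infinitely often. Here $\delta>0$ does not depend on the errors.*

*(b) If $\sum\pi_k<\infty$, then $x^k\to x^*$ with positive probability. When the errors are multiplied by $\sigma$, this probability tends to $1$ as $\sigma\to0$.*

We first describe a step near $x^*$. Put $z^k=v^k/(1-b)$ and $r_k=N_k+\|e^k\|$. By (4) and Taylor's formula,
$$h^k=bw^k+O(r_k\|w^k\|),\qquad\xi^k=-\beta h^k+O(r_k\|h^k\|).$$
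Hence $z^k=w^k+O(r_k\|w^k\|)$ and, for $w^k\neq0$,
$$\alpha_k=\frac{1-\beta}{(1+\mu)(1-b)^2}+O(r_k).$$
Both $\|g_k\|$ and $\alpha_k\|d^k\|$ therefore equal $(t/\theta)\|z^k\|(1+O(r_k))$.

Decrease $\delta_0$ as needed, and consider only indices with $\varepsilon_k\le\delta_0$. For $N_k\le\delta_0$ define
$$A_k=-u_{k-1}^Tz^k,\qquad B_k=\|z^k+A_ku_{k-1}\|,\qquad R_k=\max(A_k,0)/B_k.$$
The step is deflected exactly when $A_k>0$, and then $z^k=-A_ku_{k-1}+B_ku_k$. If $B_k>0$, the estimates above give
$$z^k=y^k+e^k+O(r_k^2),\qquad\theta\ell_k=t\|z^k\|\sqrt{1+R_k^2}\,\big(1+O(r_k)\big).\tag{9}$$

The derivative of $z^k$ with respect to $e^k$ is $I$ at $(x^*,0)$, so we may assume that it stays within $0.1$ of $I$. Given $\mathcal F_{k-1}$, the vector $z^k$ thus lies within $1.1\varepsilon_k$ of a point $\bar z^k=y^k+O(N_k^2)$. Its density satisfies
$$\text{density}\le C\varepsilon_k^{-n}\ \text{everywhere},\qquad\text{density}\ge c\varepsilon_k^{-n}\ \text{within }0.9\varepsilon_k\text{ of }\bar z^k.\tag{10}$$
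In particular,
$$\Pr(B_k\le s\varepsilon_k\mid\mathcal F_{k-1})\le Cs^{n-1}\qquad(0<s\le1).\tag{11}$$
We discard the null event that some $B_k$ vanishes.

**Lemma 5.** *There are constants $K$, $C_1$ and $\delta\le\delta_0$ with the following property. Let $K\varepsilon_p\le N_p\le\delta$, and put*
$$\Lambda=\ln(2+R_p),\qquad H_\pm=N_p\exp\frac{(\Lambda\pm C_1)^2}{2\kappa}.$$

*(a) If $H_+\le\delta$, or if $N_j\le\delta$ for all $j\ge p$, then $N_j\le H_+q^{j-p}$ from $j=p$ up to the first low index.*

*(b) If $\Lambda\ge C_1$ and $H_->\delta$, then $N_j>\delta$ for some $j>p$.*

The proof is deterministic and applies to any nonincreasing bounds $\|e^j\|\le\varepsilon_j$. In the first case of (a), the conclusion at $j$ does not use errors after $j$.

**Proof:** *One step.* Put $T_j=(1+R_j)^2N_j$ and $\nu_j=\varepsilon_j/N_j+T_j$. Call step $j$ *regular* if it is deflected and $\nu_j\le\nu_0$, a small constant. For such a step, (9) gives $\|z^j\|\asymp N_j$ and
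$$\ell_j+N_{j+1}\le C(1+R_j)N_j.\tag{12}$$
So the projections are inactive and $N_{j+1}^2\le CT_jN_j$. Using (9) at $j$ and $j+1$,
$$z^{j+1}=-A_ju_{j-1}-\Big(\frac{tA_j^2}{B_j}-(1-t)B_j\Big)u_j+O(\nu_jN_j).$$
It follows that
$$A_{j+1}=B_j(tR_j^2-1+t)+O(\nu_jN_j),\qquad B_{j+1}=A_j+O(\nu_jN_j).$$
As $N_j\asymp B_j(1+R_j)$, step $j+1$ can be deflected only if $R_j\ge c$. In that case
$$R_{j+1}=tR_j-\frac{1-t}{R_j}+O(\nu_jR_j)\le\sqrt t\,R_j.\tag{13}$$
If $R_j\ge R_*$, a large constant, then step $j+1$ is indeed deflected, and
$$\ln R_{j+1}=\ln R_j-\kappa+O(\nu_j+R_j^{-2}),\qquad N_{j+1}\ge cR_jN_j\ge2N_j,\qquad T_{j+1}\ge2T_j.\tag{14}$$

*A run of regular steps.* Let steps $p,\dots,j-1$ be regular. By (13), the indices $i<j$ with $R_i\ge R_*$ form an initial segment, followed by at most $C$ others. Along this segment $\varepsilon_i/N_i$ decreases geometrically, while $T_i$ and $R_i^{-2}$ increase geometrically. All three are bounded, so the error terms in (14) have a bounded sum. Therefore
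$$\ln(1+R_i)=\Lambda-(i-p)\kappa+O(1)\qquad(p\le i\le j).\tag{15}$$
Together with (12), this gives, for large $C_1$,
$$N_j\le T_j\le N_p\exp\Big(2\Lambda+\sum_{i=0}^{j-p-1}(\Lambda+C-i\kappa)\Big)\le H_+q^{j-p}.\tag{16}$$

*Regularity near the solution.* Take $K\ge2/\nu_0$ and $\delta\le\nu_0/2$. For small $\delta$, we claim that a deflected step at an index $j$ that is not low is regular whenever $N_j,N_{j+1},N_{j+2}\le\delta$.

If $R_j$ is below a large constant, then $T_j\le C\delta$. Otherwise $\ell_j\asymp R_jN_j$ and $\theta\ell_j\le2\delta$, and Lemma 2(b) gives $z^{j+1}=-\theta\ell_ju_j+O(N_j+\ell_j^2)$. Thus $A_{j+1}\asymp\ell_j$ and $B_{j+1}\le C(N_j+\ell_j^2)$. Hence
$$2\delta\ge\theta\ell_{j+1}\ge\frac{c\,\ell_j^2}{N_j+\ell_j^2}\ge\frac{c\,T_j}{1+T_j}.$$
Again $T_j\le C\delta$, which proves the claim.

*Part (a).* In the first case use (16), and in the second use the claim. The run of regular steps from $p$ can then end only at a low index or at an undeflected step. An undeflected step is safe, so from there Lemma 4 applies until the first low index. With (16), this proves (a).

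*Part (b).* Suppose $N_j\le\delta$ for all $j\ge p$, and let $J=\lfloor(\Lambda-C_1)/\kappa\rfloor$. For large $C_1$, induction with the claim, (14) and (15) shows that steps $p,\dots,p+J$ are regular with $R_i\ge R_*$. It also gives
$$\ln\frac{N_{p+J+1}}{N_p}\ge\sum_{i=0}^J(\Lambda-C_1-i\kappa)\ge\frac{(\Lambda-C_1)^2}{2\kappa}.$$
This contradicts $H_->\delta$. □

The next two lemmas bound the probability of a large excursion from above and from below.

**Lemma 6.** *There are a constant $C_2$ and random variables $Y_k\ge0$ such that, for large $k$,*
$$\Pr(Y_k>s\mid\mathcal F_{k-1})\le C(1+s)\exp(-(n-1)s)\qquad(s\ge0),\tag{17}$$
*and the following holds with $H_k=\varepsilon_k\exp\big((Y_k+C_2)^2/(2\kappa)\big)$. If $k$ is low, and either $H_k\le\delta$ or $N_j\le\delta$ for all $j\ge k$, then $N_j\le H_kq^{j-k}$ for all $j>k$ before the next low index.*

**Proof:** Put $X_j=\max(1,\varepsilon_j/B_j)$ if $N_j\le\delta$, and $X_j=1$ otherwise. Let $Y_k=\ln(X_kX_{k+1})$. By (11), given the past, $\ln X_j$ is stochastically dominated by a constant plus an exponential variable of rate $n-1$. This gives (17).

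If $k$ is low, (9) gives $N_{k+1}\le C\varepsilon_kX_k\le H_k$, so $N_{k+1}\le\delta$ in both cases. If $k+1$ is not low, then
$$2+R_{k+1}\le2+CN_{k+1}X_{k+1}/\varepsilon_{k+1}\le C\exp Y_k.$$
Apply Lemma 5(a) with $p=k+1$, and take $C_2$ large. □

Only $K\varepsilon_k\le\delta$ and $\varepsilon_{k+1}\ge\varepsilon_k/2$ were needed here. So Lemma 6 holds uniformly when the errors are multiplied by any $\sigma\in(0,1]$.

**Lemma 7.** *For every $M\geq1$ there are $J$, $c_M>0$ and events $G_k\in\mathcal F_{k+J+1}$ such that, for large $k$, the event $G_k$ implies $N_j>\delta$ for some $j>k$, and*
$$\Pr(G_k\mid\mathcal F_{k-1})\ge c_M\pi_k\quad\text{on }\{N_k\le M\varepsilon_k\}.$$

**Proof:** Let $G_k$ be the event that some $i\in[k,k+J]$ satisfies
$$K\varepsilon_i\le N_{i+1}\le\delta,\qquad R_{i+1}\ge\exp(S_i+C_1).\tag{18}$$
Lemma 5(b) then applies with $p=i+1$, since $H_-\ge\varepsilon_i\exp(S_i^2/(2\kappa))=1$.

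Let $N_k\le M\varepsilon_k$. We first reach a quiet index. By (11), for a small $c>0$, the event that $B_k\ge c\varepsilon_k$ and a pause of length $J$ occurs at $k$ has probability bounded below. If $k$ is not already quiet, apply Lemma 5(a) on this event with the error bounds $\varepsilon_j/(100K)$. Here $R_k\le CM$, so $H_+\le C_M\varepsilon_k\le\delta$. For $J$ large in terms of $M$, some index in $[k,k+J]$ is therefore quiet.

Let $i$ be the first quiet index from $k$ on. Condition on $\mathcal F_{i-1}$, with $i\le k+J$, and write $\varepsilon=\varepsilon_i$ and $S=S_i+C_1$. We have $u_{i-1}\ne0$, since otherwise $x^{i-1}=x^i$ and $B_{i-1}=0$.

Let $s_0$ be a large constant. By (10), for $s\in[s_0,S]$, the probability that $A_i\in[\varepsilon/8,\varepsilon/4]$ and $\ln(\varepsilon/B_i)\in ds$ is at least $c\exp(-(n-1)s)\,ds$. For such a step, (9) gives $\ell_i\asymp\varepsilon\exp s$. As $S=O(\sqrt{\ln(1/\varepsilon)})$, we have $\ell_i^2=o(\varepsilon)$ and $K\varepsilon\le N_{i+1}\le\delta$.

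The point $\bar z^{i+1}$ is now within $\varepsilon/50$ of $-\theta\ell_iu_i$. By (10), the density of $z^{i+1}$ is at least $c\varepsilon^{-n}$ on the ball of radius $\varepsilon/4$ around $-\theta\ell_iu_i$. On this ball $A_{i+1}\ge c\varepsilon\exp s$. So $R_{i+1}\ge\exp S$ has conditional probability at least $c\exp(-(n-1)(S-s))$. Integrating over $s$, the probability of (18) is at least
$$c(S-s_0)\exp(-(n-1)S)\ge c\pi_i.$$
Finally $\pi_i\asymp\pi_k$, because $S_i-S_k$ is bounded. □

**Proof of Theorem 4:** (a) If $N_j\le\delta$ for all large $j$, then infinitely many indices are low, by Lemma 5(a) and $\varepsilon_{j+1}/\varepsilon_j\to1$. It therefore suffices to show that, for each large $k_0$, the event
$$E=\{k_0\text{ is low and }N_j\le\delta\text{ for all }j\ge k_0\}$$
is null.

Let $M\ge K$. On $E$, suppose $j\ge k_0$ and $N_j>M\varepsilon_j$, and let $k$ be the last low index before $j$. Since $\varepsilon_j\ge q^{(j-k)/2}\varepsilon_k$, Lemma 6 gives
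$$(Y_k+C_2)^2>2\kappa\ln M+\kappa(j-k)\ln(1/q).$$
Summing (17) over the possible $k$, we obtain, uniformly in $j$,
$$\Pr\big(E\cap\{N_j>M\varepsilon_j\}\big)\le\omega(M):=C\sum_{i\ge1}\exp\big(-c\sqrt{\ln M+i}\big).\tag{19}$$

On $E$ only finitely many $G_k$ occur. By Lemmas 3 and 7, $\sum_j\pi_j\mathbf 1\{N_j\le M\varepsilon_j\}<\infty$ almost surely on $E$. As $\sum\pi_j=\infty$,
$$\mathbf 1_E\,\frac{\sum_{j=k_0}^{l}\pi_j\mathbf 1\{N_j>M\varepsilon_j\}}{\sum_{j=k_0}^{l}\pi_j}\longrightarrow\mathbf 1_E\qquad(l\to\infty)$$
almost surely. Bounded convergence and (19) give $\Pr(E)\le\omega(M)$, and $\omega(M)\to0$ as $M\to\infty$.

(b) Fix a large $k_0$. With positive probability, the errors before $k_0$ obey the bound of Theorem 1(a), and then step $k_0$ is safe. By (17), given $\mathcal F_{k_0-1}$, the inequalities
$$Y_k\le S_k-C_2-1\qquad(k\ge k_0)$$
all hold with probability at least $1-C\sum_{k\ge k_0}\pi_k>0$. They imply
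$$H_k\le\exp\frac{1-2S_k}{2\kappa},$$
which is at most $\delta$ and tends to zero. Lemma 4 controls the iterates from $k_0$ to the first low index, and Lemma 6 controls them after each low index. Hence $N_k\to0$.

Multiplying the errors by $\sigma\le1$ does not increase $\pi_k$ for $k\ge k_0$. For small $\sigma$, the condition on the errors before $k_0$ holds surely. Let $\sigma\to0$ and then $k_0\to\infty$. □

**Corollary 1.** *Let the problem be as in Theorem 4, and let $0<\sigma<1$. For random errors of size $\sigma\exp(-a\ln^2k)$ with $a>0$, convergence to $x^*$ has positive probability if and only if*
$$a>\frac1{2\kappa(n-1)^2}.$$
*For random errors of size $\sigma k^{-p}$ it has probability zero, for every $p>0$. The undeflected method converges in all these cases.*

**Proof:** In the first case $\pi_k\asymp k^{-(n-1)\sqrt{2\kappa a}}\ln k$. In the second, $\pi_k\ge1/k$ for large $k$. The last statement is Theorem 1(b). □

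**Remark 1.** For $F(x)=x-x^*$, the self-adaptive rule of [3] with $\beta_1=1$ and $\eta=0.9$ selects $\beta=0.8$ and never changes it. Theorem 4 therefore covers that rule when the relaxation factor is $1$. With $\mu=\rho=0.01$ we get $t\approx0.747$, and the critical value of $a$ is about $1.71/(n-1)^2$. The amplification is substantial: in the error-free form of (13) with $t=3/4$, an initial ratio $R_p=100$ multiplies the distance to the solution by more than $10^{14}$.

**Remark 2.** The excursions in Theorem 4 become very rare as $n$ grows, so the theorem does not conflict with the experiments in [3]. We have not determined the exact tolerance for other Jacobians, or the critical geometric ratio between Theorems 1 and 3.
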